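\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbD}{\mathbb{D}}

\title{A Lieb--Thirring inequality and the cost of deterministic drifts\\ in Brownian directed percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change of measure that raises the mean last passage time in Brownian directed percolation from about $2n$ to $2n(1+r)$ has relative entropy at least $n$ times the upper tail rate function, which is of order $r^{3/2}$ for small $r$. We determine, up to constants, how far this bound can be improved when the change of measure adds a deterministic drift to the environment: the least entropy is then of order $n^{1/3}+nr+nr^2$. We also show that the naive mean-field approximation of the Lyapunov exponent is exactly linear for small positive moments, although the true exponent is strictly convex. Both results come from an inequality of Lieb--Thirring type. Any family of paths, even one chosen with full knowledge of the environment, loses in expected weight at least a constant multiple of the squared $L^2$ norm of its occupation density.
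\end{abstract}

\section{Introduction and results}

In Brownian directed percolation, a path moves up through a stack of lines and collects Brownian increments along them. Let $\{B_j\}_{j\in\bbZ}$ be independent standard Brownian motions. A path $\gamma$ from $(a,i)$ to $(b,j)$ is a sequence $a=s_{i-1}\le s_i\le\dots\le s_j=b$. We write $\gamma(s)=l$ for $s\in[s_{l-1},s_l)$ and $\gamma(b)=j$. Weights and last passage times are given by
\[
B(\gamma)=\sum_{l=i}^j\big(B_l(s_l)-B_l(s_{l-1})\big),\qquad L_{i,j}(a,b)=\max_\gamma B(\gamma),\qquad L_n(t)=L_{1,n}(0,t).
\]

The model comes from the work of Glynn and Whitt \cite{GW} on queues in series. By \cite{Bar,GTW}, $L_n(t)$ has the law of the top eigenvalue of a GUE matrix. Consequently $L_n(n)$ is $2n$ up to fluctuations of order $n^{1/3}$.

The upper tail of $L_n(n)$ at the level $2n(1+r)$, and the moments $\E e^{\lambda L_n(n)}$ for $\lambda\ge0$, have exponential rates
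\[
J_{GUE}(r)=4\int_0^r\sqrt{x(x+2)}\,dx\qquad\text{and}\qquad\Lambda(\lambda)=\int_0^\lambda\sqrt{4+x^2}\,dx .
\]
The rate function was first obtained from random matrix theory \cite{BDG,Led}. Janjigian \cite{Jan} derived both formulas from the Burke property, and his superadditivity argument makes them bounds for every $n$:
\begin{equation}\label{eq:jan}
\bbP\big(L_n(n)\ge 2n(1+r)\big)\le e^{-nJ_{GUE}(r)},\qquad \E e^{\lambda L_n(n)}\le e^{n\Lambda(\lambda)}.
\end{equation}
By the Gibbs variational principle, every law $Q$ of the environment therefore satisfies
\begin{equation}\label{eq:entropy}
\E_Q L_n(n)\ge 2n(1+r)\quad\Longrightarrow\quad H(Q\,|\,\bbP)\ge nJ_{GUE}(r).
\end{equation}
Conditioning on the upper tail event attains this bound up to $o(n)$.

This paper asks how far \eqref{eq:entropy} can be improved when $Q$ adds a deterministic drift, which is the white noise analogue of a product measure. For $h\in L^2([0,t]\times\{1,\dots,n\})$, put
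\[
L_n(t;h)=\max_\gamma\Big\{B(\gamma)+\int_0^t h(s,\gamma(s))\,ds\Big\},\qquad \|h\|^2=\sum_{j=1}^n\int_0^t h(s,j)^2\,ds,
\]
where $\gamma$ runs from $(0,1)$ to $(t,n)$. The drifted environment has relative entropy $\frac12\|h\|^2$. Optimizing over $h$ alone is the naive mean-field approximation, which is known to be accurate for functionals whose gradients have low complexity \cite{CD,Eld}. Here it has the wrong order of magnitude: its cost is linear in small $r$, whereas $J_{GUE}(r)\sim\frac{8\sqrt2}{3}r^{3/2}$.

\begin{theorem}\label{thm:cost}
Let $I_n(r)=\inf\{\frac12\|h\|^2:\E L_n(n;h)\ge 2n(1+r)\}$, the infimum being over deterministic $h$. There are absolute constants $0<c<C<\infty$ such that for all $n\ge1$ and $r\ge0$,
\[
c\,(n^{1/3}+nr+nr^2)\le I_n(r)\le C\,(n^{1/3}+nr+nr^2).
\]
\end{theorem}

In particular, moving the mean by one unit of the fluctuation scale takes a drift of entropy comparable to $n^{1/3}$, although such a deviation has probability of order one. The mean-field Lyapunov exponent also has a phase transition, which $\Lambda$ does not.

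\begin{corollary}\label{cor:lyap}
For $\lambda\ge0$, the limit
\[
\Lambda_{MF}(\lambda)=\lim_{n\to\infty}\frac1n\sup_h\Big\{\lambda\,\E L_n(n;h)-\frac12\|h\|^2\Big\}
\]
exists. There is $\lambda_c\in(0,4]$ such that $\Lambda_{MF}(\lambda)=2\lambda$ for $\lambda\le\lambda_c$ and $\Lambda_{MF}(\lambda)>2\lambda$ for $\lambda>\lambda_c$.
\end{corollary}

A path profits from a deterministic drift only to the extent that its location is predictable. Our main estimate says that predictability has to be paid for in weight. A \emph{random path} may depend in any way on the environment and on extra randomness.

\begin{theorem}\label{thm:LT}
There is an absolute constant $c>0$ with the following property. Let $n,k\ge1$ and $t>0$, let $\gamma_1,\dots,\gamma_k$ be random paths from $(0,1)$ to $(t,n)$, and let $\rho(s,j)=\bbP(\gamma_i(s)=j\text{ for some }i)$. Then
\[
\sum_{i=1}^k\Big(2\sqrt{nt}-\E B(\gamma_i)\Big)\ \ge\ c\,\sqrt{n/t}\ \|\rho\|^2 .
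\]
\end{theorem}

This has the form of the Lieb--Thirring inequality \cite{LT}, which bounds the kinetic energy of $k$ fermions from below by an integral of a power of their density. As there, the constant does not depend on $k$, and there is a dual statement about potentials. For $k\le n$, let $L^{(k)}_n(t;h)$ be the largest total drifted weight of $k$ paths from $(0,1)$ to $(t,n)$ that occupy distinct lines at almost every time.

\begin{corollary}\label{cor:LT}
There is an absolute constant $C$ such that for all $1\le k\le n$, $t>0$ and deterministic $h$,
\[
\E L_n^{(k)}(t;h)\le 2k\sqrt{nt}+C\sqrt{t/n}\ \|h^+\|^2 .
\]
\end{corollary}

For $k=1$, Theorem \ref{thm:LT} is sharp up to the constant at every scale (Remark \ref{rem:sharp}). For general $h$, the best earlier bound known to us is \eqref{eq:entropy}. When $t=n$ and $\|h\|^2\le n$, it allows a gain of order $n^{1/3}\|h\|^{4/3}$ rather than $\|h\|^2$.

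More is known for special geometries in other solvable models. Confinement to a straight strip of width $w$ costs order $n/w$; see \cite{BGHH,DJP}. Theorem \ref{thm:LT} gives this lower bound for every deterministic set that contains at most $w$ lines at each time. Reinforcing the diagonal by $\varepsilon$ raises the time constant \cite{BSS}, but by less than any power of $\varepsilon$ \cite{SSZ}. The result of Sarkar, Sly and Zhang \cite{SSZ} is the closest to ours. For that one perturbation it is much stronger than the $O(\varepsilon^2)$ that Corollary \ref{cor:LT} suggests. Its proof counts near-geodesics up to logarithmic factors, which we cannot afford. Near-geodesics in the Brownian model are studied in \cite{GH}.

The main input to our proof is a joint version of the Burke property, which couples the stationary models in all directions.

\subsection{The Burke property and the coupled stationary models}

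A \emph{row of rate $\alpha$} is an i.i.d.\ sequence, indexed by $\bbZ$, of exponential variables with mean $1/\alpha$. Let $\xi$ and $\omega$ be independent rows of rates $\alpha'<\alpha$, viewed as inter-arrival and service times of a queue. The sojourn times $W_j=\sup_{i\le j}\{\sum_{l=i}^j\omega_l-\sum_{l=i+1}^j\xi_l\}$, the inter-departure times $D$ and the dual services $\tilde\omega$ satisfy
\begin{equation}\label{eq:queue}
W_j=\omega_j+(W_{j-1}-\xi_j)^+,\qquad D_j=\omega_j+(\xi_j-W_{j-1})^+,\qquad\tilde\omega_j=\xi_j\wedge W_{j-1}.
\end{equation}
We say that $D=D(\xi,\omega)$ results from feeding $\xi$ through $\omega$. Given independent rows $Y^1,\dots,Y^d$ of rates $\alpha_1>\dots>\alpha_d$, let $\eta^{\alpha_k}$ result from feeding $Y^k$ through $Y^{k-1},\dots,Y^1$ in turn. We quote the following from Fan and Sepp\"al\"ainen \cite[Lemma B.2 and Sections 3--5]{FS}.

\begin{theorem}\label{thm:FS}
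\textup{(i)} For each $j$, the variables $W_j$, $\{D_i\}_{i\le j}$ and $\{\tilde\omega_i\}_{i\le j}$ are mutually independent exponentials, of rates $\alpha-\alpha'$, $\alpha'$ and $\alpha$ respectively.

\textup{(ii)} An independent row of rate less than $\alpha'$ gives the same output when fed through $\xi$ and then $\omega$ as when fed through $\tilde\omega$ and then $D$.

\textup{(iii)} Each $\eta^{\alpha_k}$ is a row of rate $\alpha_k$, and $\eta^{\alpha_1}\le\dots\le\eta^{\alpha_d}$ entrywise. Their joint laws are consistent under deletion of rates. The joint law is unchanged if all $d$ rows are fed through one further independent row of rate greater than $\alpha_1$.
\end{theorem}

By consistency there is a family $\eta=(\eta^\alpha)$ indexed by the rationals in $(0,2)$. We take it independent of the environment and of any random paths under consideration. Let $u^\alpha(0,\cdot)$ vanish at $0$ and have increments $u^\alpha(0,j)-u^\alpha(0,j-1)=\eta^\alpha_j$. Define $u^\alpha(s,\cdot)$ by the case $s'=0$ of
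\begin{equation}\label{eq:semigroup}
u^\alpha(s,j)=\max_{i\le j}\big\{u^\alpha(s',i)+L_{i,j}(s',s)\big\},\qquad 0\le s'\le s .
\end{equation}
By \eqref{eq:jan}, scaling and Borel--Cantelli, $L_{i,j}(0,s)=O(|i|^{1/2})$ as $i\to-\infty$, locally uniformly in $s$. Hence the maximum is attained, $u^\alpha$ is continuous in $s$, and \eqref{eq:semigroup} holds for all $s'$. Each $u^\alpha$ is a version of the increment stationary model of \cite{OY,Jan}.

To prove Theorem \ref{thm:LT}, we use these models to give each path $\gamma$ a rate of loss $\sigma_\gamma(s)$, whose integral is controlled by the weight that $\gamma$ gives up. We then show that the probability that \emph{some} path visits a given point with rate of loss below $\varepsilon$ is $O(\varepsilon)$. A point visited with probability $\rho$ must therefore often be visited with a rate of loss of order at least $\rho$. We make no attempt to optimize constants, and we do not identify $\lambda_c$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

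\section{Proof of Theorem \ref{thm:LT} and Corollary \ref{cor:LT}}

We first transfer Theorem \ref{thm:FS} to the Brownian model. Part (c) below is a variant of the independence theorem of Shen \cite{Shen}, and is proved by the same exchange of rows.

\begin{proposition}\label{prop:stat}
\textup{(a)} For each $s\ge0$, the family $\{u^\alpha(s,j)-u^\alpha(s,j-1)\}_{\alpha,j}$ has the law of $\eta$, and $u^\alpha(s,j)-u^\alpha(0,j)$ is normal with mean $\alpha s$ and variance $s$.

\textup{(b)} For $\alpha'<\alpha$, the function $u^{\alpha'}-u^\alpha$ is non-decreasing in $j$ and non-increasing in $s$.

\textup{(c)} For each $\alpha_*$, the families $\{\eta^\alpha_j:\alpha\ge\alpha_*,\,j\ge1\}$ and $\{\eta^\alpha_j:\alpha\le\alpha_*,\,j\le0\}$ are independent.
\end{proposition}

\begin{proof}
(a) Feed $\eta$ through $\lfloor N^2s\rfloor$ independent rows of rate $N\ge2$. Let $u_N^\alpha(j)+Ns$ be the final departure time of the customer who arrived at time $u^\alpha(0,j)$. By Theorem \ref{thm:FS}(iii), the increments of $u_N$ have the law of $\eta$. By (i), $u_N^\alpha(j)+Ns-u^\alpha(0,j)$ is a sum of $\lfloor N^2s\rfloor$ independent exponentials of rate $N-\alpha$. So $u_N^\alpha(j)-u^\alpha(0,j)$ converges to the stated normal law.

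Moreover $u_N^\alpha(j)=\max_{i\le j}\{u^\alpha(0,i)+L^N_{i,j}\}$, where the centered lattice passage times $L^N_{i,j}$ converge jointly in law to $L_{i,j}(0,s)$ by Donsker's theorem \cite{GW}. For any rate $\bar\alpha>\alpha$, the $i$th term is at most $u_N^{\bar\alpha}(j)+u^\alpha(0,i)-u^{\bar\alpha}(0,i)$. The last difference tends to $-\infty$ as $i\to-\infty$, while $u_N^{\bar\alpha}(j)-u_N^\alpha(j)$ is tight. The maximizing index is therefore tight, and $u_N$ converges in law to $u(s,\cdot)$.

(b) Monotonicity in $j$ follows from (a) and continuity. Then \eqref{eq:semigroup} gives
\[
(u^{\alpha'}-u^\alpha)(s,j)\le\sup_{i\le j}\,(u^{\alpha'}-u^\alpha)(s',i)=(u^{\alpha'}-u^\alpha)(s',j).
\]

(c) It suffices to treat finitely many rates, with $\alpha_*=\alpha_p$. Start from the list $(Y^d,\dots,Y^1)$. An exchange replaces adjacent rows $(\xi,\omega)$, the first of smaller rate, by $(\tilde\omega,D)$. For $k=2,\dots,p$ in turn, move the row of rate $\alpha_k$ to the end of the list by exchanges. By Theorem \ref{thm:FS}(ii), it equals $\eta^{\alpha_k}$ on arrival.

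Let $\mathcal G$ be generated by the original entries with $j\ge1$ and by the variables $W_0$ of the exchanges made so far. By \eqref{eq:queue} and induction, all current entries with $j\ge1$ are $\mathcal G$-measurable. By (i) and induction, the current entries with $j\le0$ are independent exponentials, jointly independent of $\mathcal G$. At the end, the first family in (c) is $\mathcal G$-measurable. By (ii), the second is a function of the current entries with $j\le0$.
\end{proof}

In particular, the joint law of the increments of $u$ and $B$ is invariant under shifts of the lines and forward shifts of time. Fix $0<m\le s$, and let $e^\alpha(j)$ be the maximizer in \eqref{eq:semigroup} with $s'=s-m$. It is almost surely unique, because $u^\alpha(s-m,\cdot)$ has continuously distributed increments independent of the later environment. On any time interval, path crossing gives
\begin{equation}\label{eq:cross}
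L_{i,j'}+L_{i',j}\le L_{i,j}+L_{i',j'}\qquad(i\le i'\le j\le j'),
\end{equation}
so $e^\alpha$ is non-decreasing. The next bound uses the method of Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS}, which rests on an identity going back to Rains \cite{Rai}.

\begin{lemma}\label{lem:exit}
For rational $\alpha\in[\frac34,\frac54]$ and $0<\kappa\le\frac12$,
\[
\bbP\big(|j-e^\alpha(j)-\alpha^2m|\ge\kappa m\big)\le Ce^{-c\kappa^3m}.
\]
\end{lemma}

\begin{proof}
We may assume that $\kappa m\ge2$ and $s=m$, and take $j$ to be any integer $N\ge1$. Let $\chi$ be a row of rate $1$. Let $g(0)=0$, and let $g(i)-g(i-1)$ equal $\chi_i/a$ for $i\le0$ and $\chi_i/b$ for $i\ge1$. Write
\[
M^{a,b}=\max_{i\le N}\{g(i)+L_{i,N}(0,m)\}=M_-^a\vee M_+^b,
\]
where the two terms are the maxima over $i\le0$ and $i\ge1$. The first is non-decreasing in $a$ and the second is non-increasing in $b$. Changing the rate of $N$ increments from $b$ to $a$ has density $(b/a)^Ne^{-(b-a)g(N)}$. So Proposition \ref{prop:stat}(a) gives
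\[
\E e^{(b-a)M^{a,b}}=(b/a)^Ne^{(b-a)am+(b-a)^2m/2}=e^{\phi(b)-\phi(a)},\qquad\phi(z)=\tfrac12mz^2+N\log z .
\]
Fix a rational $\lambda\in[\kappa/50,\kappa/25]$. For $|z-\alpha|\le2\lambda$ we have $|z^2-\alpha^2|\le\kappa/4$ and $z^2\le2$.

First let $N=\lceil(\alpha^2+\kappa)m\rceil$, so that $\phi''(z)\le-\kappa m/8$ for these $z$. If $M_-^\alpha\ge M_+^\alpha$, then $M^{\alpha+\lambda,\alpha+2\lambda}=M^{\alpha+\lambda,\alpha}$. By Cauchy--Schwarz,
\[
\bbP(e^\alpha(N)\le0)\le\E e^{\frac\lambda2(M^{\alpha+\lambda,\alpha+2\lambda}-M^{\alpha+\lambda,\alpha})}\le e^{\frac12[\phi(\alpha+2\lambda)-2\phi(\alpha+\lambda)+\phi(\alpha)]}\le e^{-c\kappa^3m}.
\]
Next let $N=\lfloor(\alpha^2-\kappa)m\rfloor+1$, so that $\phi''(z)\ge\kappa m/8$. If $M_+^\alpha\ge M_-^\alpha$, then $M^{\alpha-2\lambda,\alpha-\lambda}=M^{\alpha,\alpha-\lambda}$. In the same way,
\[
\bbP(e^\alpha(N)\ge1)\le e^{-\frac12[\phi(\alpha)-2\phi(\alpha-\lambda)+\phi(\alpha-2\lambda)]}\le e^{-c\kappa^3m}.\qedhere
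\]
\end{proof}

By Brownian scaling, it is enough to prove Theorem \ref{thm:LT} with $t=n$. For $s\in[0,n]$, define the time-reversed models
\[
v^\alpha(s,j)=\max_{i\ge j}\big\{L_{j,i}(s,n)+v^\alpha(n,i)\big\},
\]
where $\{v^\alpha(n,-i)\}_{\alpha,i}$ is a copy of $\{u^\alpha(0,i)\}_{\alpha,i}$ independent of everything else. Reflecting both coordinates exchanges the roles of $u$ and $v$, and $u(s,\cdot)$ is independent of $v(s,\cdot)$.

Let $\bbD=\{2^{-4},2^{-5},\dots\}$. Fix $s$, which we suppress from the notation. For $\delta\in\bbD$ put
\begin{gather*}
S_{\pm\delta}(y)=u^{1\pm\delta}(s,y)+v^{1\mp\delta}(s,y)-u^{1\pm\delta}(s,0)-v^{1\mp\delta}(s,0),\\
R_\delta^+(x)=\sup_{y\ge x}S_\delta(y)-S_\delta(x),\qquad R_\delta^-(x)=\sup_{y\le x}S_{-\delta}(y)-S_{-\delta}(x),\qquad R_\delta=R_\delta^+\vee R_\delta^- .
\end{gather*}
We omit the argument when $x=0$. By reflection, the families $(R^+_\delta)_\delta$ and $(R^-_\delta)_\delta$ have the same law. The steps of the random walk $S_\delta$ are differences of independent exponentials of rates $1+\delta$ and $1-\delta$. So $R_\delta^+$ is an M/M/1 waiting time: $\bbP(R^+_\delta>a)=\frac{1-\delta}{1+\delta}e^{-2\delta a}$ for $a\ge0$. Hence
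\begin{equation}\label{eq:MM1}
\bbP(R_\delta^+\le a)\le2\delta(1+a),\qquad\bbP(0<R_\delta^+\le a)\le2\delta a,\qquad\E e^{\delta R_\delta^+}\le2 .
\end{equation}

We now show that $R_\delta(x)$ typically bounds from below the weight lost by passing through $(s,x)$. For exact geodesics, this kind of comparison with two drifted walks appears in \cite{BBS}; see also \cite{Shen,AHT}. To detect paths whose slope is too far from $1$, we use the differences
\[
U_{\pm\delta}=u^{1\pm\delta/16}-u^{1\pm\delta/8},\qquad V_{\pm\delta}=v^{1\pm\delta/16}-v^{1\pm\delta/8}.
\]
Suppose that $m\le s\le n-m$. For $z\le x\le z'$, let
\[
\beta_m(z,x,z')=L_{z,z'}(s-m,s+m)-L_{z,x}(s-m,s)-L_{x,z'}(s,s+m)\ge0 .
\]
Call $(s,x)$ \emph{$(\delta,m)$-regular} if $R_\delta(x)\le\beta_m(z,x,z')$ for all $z\le x\le z'$ such that the four numbers
\begin{equation}\label{eq:four}
U_{\pm\delta}(s,x)-U_{\pm\delta}(s-m,z),\qquad V_{\pm\delta}(s,x)-V_{\pm\delta}(s+m,z')
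\end{equation}
are at most $\delta^2m/100$.

\begin{lemma}\label{lem:regular}
With probability at least $1-Ce^{-c\delta^3m}$, the point $(s,x)$ is $(\delta,m)$-regular for every integer $x\in[0,\delta^{-2}]$.
\end{lemma}

\begin{proof}
We may assume $\delta^3m\ge100$. Put $w=\lfloor\delta m/16\rfloor\ge\delta^{-2}$, and consider the following events.
\begin{enumerate}
\item[(1)] $|e^{1\pm\delta/8}(y)+m|\le\delta m/2$ for $y=0$ and $y=w$, and hence for all $y\in[0,w]$.
\item[(2)] $e^{1+\delta}(2w)\le-m-\delta m$ and $e^{1-\delta}(-w)\ge-m+\delta m$.
\item[(3)] $U_\delta(s-m,\cdot)$ rises by more than $\delta^2m/100$ across the integers in $[-m-\delta m,-m-\delta m/2]$, and $U_{-\delta}(s-m,\cdot)$ falls by more than this across those in $[-m+\delta m/2,-m+\delta m]$.
\item[(4)] For all $x\in[0,w]$, we have $S_\delta(y)\le S_\delta(x)$ for $y\ge2w$, and $S_{-\delta}(y)\le S_{-\delta}(x)$ for $y\le-w$.
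\end{enumerate}
Each fails with probability at most $Ce^{-c\delta^3m}$. For (1) and (2), use Lemma \ref{lem:exit} with $\kappa=\delta/8$. The rise and the fall in (3) have mean at least $\delta^2m/35$. Each is a difference of two sums of at most $\delta m/2$ i.i.d.\ exponentials, so we apply Chernoff's bound to each sum, with deviation $\delta^2m/200$. For (4), the supremum of $S_\delta(y)-S_\delta(x)$ over $x\le w$ and $y\ge2w$ is an independent sum of $S_\delta(2w)-S_\delta(w)$ and two copies of $R^+_\delta$. Since $\E e^{\delta S_\delta(1)}=1-\delta^2$, it is positive with probability at most $4(1-\delta^2)^w$. The bound for $S_{-\delta}$ is symmetric.

Assume (1)--(4), together with the versions of (1)--(3) for $v$ obtained by reflecting time about $s$ and lines about $w/2$. Let $x\in[0,w]$, and suppose that the numbers \eqref{eq:four} are at most $\delta^2m/100$. By \eqref{eq:semigroup},
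\[
U_{\pm\delta}(s,x)\ge U_{\pm\delta}\big(s-m,e^{1\pm\delta/8}(x)\big).
\]
Now $U_\delta$ is non-decreasing and $U_{-\delta}$ is non-increasing in the line index. So (1) and (3) force $|z+m|\le\delta m$.

For $x\le y\le2w$, event (2) then gives $e:=e^{1+\delta}(y)\le z$. With passage times taken over $[s-m,s]$, \eqref{eq:semigroup} and \eqref{eq:cross} yield
\begin{equation}\label{eq:compare}
u^{1+\delta}(s,y)-u^{1+\delta}(s,x)\le L_{e,y}-L_{e,x}\le L_{z,y}-L_{z,x}.
\end{equation}
For $-w\le y\le x$ we have $z\le e^{1-\delta}(y)\le y$, and \eqref{eq:compare} holds with $1-\delta$ in place of $1+\delta$. Add the reflected inequalities for $v$, and use
\[
L_{z,y}(s-m,s)+L_{y,z'}(s,s+m)\le L_{z,z'}(s-m,s+m).
\]
This shows that $\beta_m(z,x,z')$ bounds $S_\delta(y)-S_\delta(x)$ for $x\le y\le2w$, and $S_{-\delta}(y)-S_{-\delta}(x)$ for $-w\le y\le x$. Event (4) covers all other $y$.
\end{proof}

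The next lemma contains the estimates that avoid logarithmic losses. Part (c) averages over translates, as in \cite{BHS}. We adopt the convention $R_1^\pm\equiv0$.

\begin{lemma}\label{lem:walk}
Let $\delta\in\bbD\cup\{1\}$ and $\delta'\in\bbD$ with $\delta'<\delta$, and let $a>0$.
\begin{enumerate}
\item[\textup{(a)}] $\bbP(R_\delta^+=0<R_{\delta'}^+\le a)\le C\delta^2a$.
\item[\textup{(b)}] $\bbP(R_\delta^+=0,\ R_{\delta'}^+\le a)\le C(\delta\sqrt{\delta'a}+\delta')$.
\item[\textup{(c)}] Let $F(x)$, $x\in\bbZ$, be the translates of an event determined by the increments of $B$, $u$ and $v$. Let $p$ be the probability that $F(x)$ occurs for some $x\in[0,\delta^{-2}]$. Then $\bbP(R_\delta=0,\ F(0))\le C\delta^2p^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\delta=1$, parts (a) and (b) follow from \eqref{eq:MM1} and (c) is trivial. So let $\delta\in\bbD$. In the first two steps we also allow $\delta'=-\delta$.

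\emph{Step 1: a representation.} Induction in \eqref{eq:queue} shows that for $y\ge1$,
\[
\sum_{j=1}^y(D_j-\omega_j)=(X_y-W_0)^+,\qquad X_y=\max_{1\le i\le y}\Big\{\omega_i+\sum_{j=1}^i(\xi_j-\omega_j)\Big\}.
\]
Equation \eqref{eq:queue} also gives $D_j-\omega_j=(D_j-W_j)^+$ and $W_{j-1}=\tilde\omega_j+(W_j-D_j)^+$. This is the same recursion run backward, with $(D,\tilde\omega)$ in place of $(\xi,\omega)$. So $\sum_{-y<j\le0}(D_j-\omega_j)$ is given by the same formula in terms of $(D_j,\tilde\omega_j)_{j\le0}$, which is independent of $W_0$ by Theorem \ref{thm:FS}(i).

Apply the forward formula to $(u^{1+\delta},u^{1+\delta'})$ and the backward one to $(v^{1-\delta'},v^{1-\delta})$. We may thus realize the two walks as
\begin{equation}\label{eq:rep}
S_{\delta'}(y)=S_\delta(y)+(X_y-W)^++(X'_y-W')^+,\qquad y\ge1 .
\end{equation}
Here $S_\delta$, $X$ and $X'$ are adapted to the filtration of four independent i.i.d.\ exponential sequences. The variables $W$ and $W'$ are exponential of rate $\delta-\delta'\le2\delta$, independent of each other and of these sequences. The sums inside $X$ and $X'$ have drift $O(\delta)$.

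\emph{Step 2: the walks rarely separate early.} Let $\tau_\delta=\inf\{y\ge1:S_\delta(y)>0\}$, and let $1\le\ell\le2\delta^{-2}$ be an integer. Put $\lambda=2\delta+\frac12\ell^{-1/2}$ and
\[
q=\big(\E e^{\lambda S_\delta(1)}\big)^{-1}=1-\frac{\lambda(\lambda-2\delta)}{1-\delta^2}\le1-\frac1{4\ell}.
\]
Given any finite value of $\tau_\delta$, the overshoot $S_\delta(\tau_\delta)$ is exponential of rate $1+\delta$. Stopping the martingale $q^ye^{\lambda S_\delta(y)}$ therefore gives $\E[1-q^{\tau_\delta}]=\lambda/(1+\delta)$. With $T=\tau_\delta\wedge\ell$ we have $1-q^{\tau_\delta}\ge cT/\ell$, so $\E T\le C\sqrt\ell$.

Now use Wald's identities and Doob's inequality, together with $\delta^2T^2\le2T$ for the drifts and $\max_{i\le T}\omega_i^2\le\sum_{i\le T}\omega_i^2$. For $1\le\ell\le\delta^{-2}$ we obtain
\begin{equation}\label{eq:wald}
\E\big[S_\delta(T)^2+X_T^2+(X'_T)^2\big]\le C\,\E T\le C\sqrt\ell,\qquad\bbP(\tau_\delta>\ell)\le C(\ell+1)^{-1/2}.
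\end{equation}
Let $G_\ell$ be the event that $S_\delta$ and $S_{\delta'}$ differ somewhere on $[0,\ell]$. By \eqref{eq:rep} it requires $W<X_\ell$ or $W'<X'_\ell$. The Markov property at $\ell$, \eqref{eq:MM1} and Cauchy--Schwarz give
\begin{equation}\label{eq:separate}
\bbP(R_\delta^+=0,\ G_\ell)\le4\delta^2\,\E\big[(X_\ell+X'_\ell)(1+|S_\delta(\ell)|);\ \tau_\delta>\ell\big]\le C\delta^2\sqrt\ell .
\end{equation}
The final bound also holds for $\ell=0$, since $G_0$ is empty.

\emph{Step 3: the three bounds.} By \eqref{eq:rep},
\[
R^+_{\delta'}=\max\{R_\delta^+,\ M_1-W,\ M_2-W',\ M_3-W-W'\},
\]
where $(R_\delta^+,M_1,M_2,M_3)$ is independent of $(W,W')$. The densities of $W$, $W'$ and $W+W'$ are at most $\delta$. So the probability in (a) is at most $2\delta\cdot3\delta a$.

For (b), by \eqref{eq:MM1} we may assume $\theta:=\sqrt{\delta'a}\le1$. Take $\ell=\lfloor\theta^2\delta^{-2}\rfloor$. The event $G_\ell$ contributes at most $C\delta\theta$ by \eqref{eq:separate}. Off $G_\ell$, the condition $R_\delta^+=0$ implies $\tau_{\delta'}>\ell$. By \eqref{eq:MM1}, and by \eqref{eq:wald} for the walk $S_{\delta'}$,
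\[
\bbP(\tau_{\delta'}>\ell,\ R^+_{\delta'}\le a)\le2\delta'\,\E\big[1+a+|S_{\delta'}(\ell)|;\ \tau_{\delta'}>\ell\big]\le C\delta'\Big(1+\frac a{\sqrt{\ell+1}}\Big)\le C(\delta'+\delta\theta).
\]

For (c), apply Proposition \ref{prop:stat}(c) to $u$ and to $v$. It shows that for $\delta_*\in\bbD\cup(-\bbD)\cup\{0\}$,
\begin{equation}\label{eq:indep}
\{S_\varepsilon(y):\varepsilon\ge\delta_*,\ y\ge0\}\quad\text{and}\quad\{S_\varepsilon(y):\varepsilon\le\delta_*,\ y\le0\}\quad\text{are independent.}
\end{equation}
Take $\ell=\lfloor p^{2/3}\delta^{-2}\rfloor$. Let $A(x)$ be the event that $R_\delta(x)=0$ and that $S_\delta$ and $S_{-\delta}$ have the same increments on $[x,x+\ell]$. By \eqref{eq:separate} and \eqref{eq:indep} with $\delta'=\delta_*=-\delta$,
\[
\bbP(R_\delta=0,\ A(0)^c)\le C\delta^2\sqrt\ell\cdot\bbP(R_\delta^-=0)\le C\delta^2p^{1/3}.
\]
If $A(x)$ and $A(y)$ both occur with $0\le x<y\le\ell$, then
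\[
0\ge S_\delta(y)-S_\delta(x)=S_{-\delta}(y)-S_{-\delta}(x)\ge0,
\]
which has probability zero. So $A(0),\dots,A(\ell)$ are almost surely disjoint. Translation invariance gives $\bbP(A(0)\cap F(0))\le p/(\ell+1)\le\delta^2p^{1/3}$.
\end{proof}

Combining the last two lemmas, we find that all but a small fraction of points are expensive to visit on some scale.

\begin{proposition}\label{prop:rare}
There is an absolute constant $C_0\ge1$ such that the following holds. Let $\zeta\in\{16^{-1},16^{-2},\dots\}$, $\zeta^{-3}\le s\le n-\zeta^{-3}$ and $x\in\bbZ$. With probability at least $1-C_0\zeta^2$, there are $\delta\in\bbD$ with $\delta\ge\zeta$ and a power of two $m\in[1,\zeta^{-3}]$ such that $(s,x)$ is $(\delta,m)$-regular and $R_\delta(x)>\zeta^2m$.
\end{proposition}

\begin{proof}
We may take $x=0$. For each $i\ge0$ with $16^i\zeta\le1/16$, put
\[
\delta_i=16^i\zeta,\qquad\delta_i'=4^i\zeta,\qquad m_i=2^i\delta_i^{-3},\qquad m_i'=2^i(\delta'_i)^{-3}.
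\]
Both $(\delta_i,m_i)$ and $(\delta'_i,m'_i)$ are pairs of the permitted kind. Suppose that the conclusion fails. Since $R_1=0$, either $R_\zeta=0$ or there is an $i$ with $R_{16\delta_i}=0<R_{\delta_i}$. The first alternative has probability at most $4\zeta^2$, by \eqref{eq:MM1} and \eqref{eq:indep}. In the second, one of two events occurs.

The first event is that $R_{16\delta_i}=0$ and regularity fails for one of the two pairs. By Lemmas \ref{lem:regular} and \ref{lem:walk}(c), its probability is at most $C\delta_i^2e^{-c2^i}=C\zeta^2\,256^ie^{-c2^i}$.

The second event is that
\[
R_{16\delta_i}=0<R_{\delta_i}\le\zeta^2m_i\qquad\text{and}\qquad R_{\delta'_i}\le\zeta^2m'_i .
\]
At the price of a factor $2$, we may assume that $R^+_{\delta_i}>0$. Apply Lemma \ref{lem:walk}(a) to $R^+$ and Lemma \ref{lem:walk}(b) to $R^-$. These families are independent by \eqref{eq:indep}. Since $\delta'_i\zeta^2m'_i=8^{-i}$ and $\delta_i'=4^{-i}\delta_i$, the probability is at most
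\[
C\,\delta_i^2\zeta^2m_i\cdot\delta_i8^{-i/2}=C\zeta^2\,2^{-i/2}.
\]
Summing both bounds over $i$ completes the proof.
\end{proof}

It remains to charge these costs to a path without counting any loss twice. Let $\gamma$ run from $(0,1)$ to $(n,n)$, and let $m$ range over $1,2,4,\dots$. For $m\le s\le n-m$, take $(z,x,z')=(\gamma(s-m),\gamma(s),\gamma(s+m))$ and write $\beta^\gamma_m(s)=\beta_m(z,x,z')$. For other $s$, set $\beta^\gamma_m(s)=0$. Let $\Omega^\gamma_\delta$ be the set of $s$ at which, for some such $m$, one of the numbers \eqref{eq:four} exceeds $\delta^2m/100$. Define the rate of loss and the total loss by
\begin{align*}
\sigma_\gamma(s)&=\big(s\wedge(n-s)\big)^{-2/3}+\sum_m\frac{\beta^\gamma_m(s)}m+\sum_{\delta\in\bbD}\delta^2\,1_{\Omega^\gamma_\delta}(s),\\
\Delta(\gamma)&=\big[u^1(n,n)-u^1(0,1)-B(\gamma)\big]+\big[v^1(0,1)-v^1(n,n)-B(\gamma)\big].
\end{align*}
Each bracket is at least $L_n(n)-B(\gamma)\ge0$. The sum over $m$ will telescope, in the spirit of Jones's traveling salesman theorem \cite{Jon}.

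\begin{lemma}\label{lem:budget}
Almost surely, every path satisfies $\int_0^n\sigma_\gamma(s)\,ds\le C(\Delta(\gamma)+n^{1/3})$.
\end{lemma}

\begin{proof}
The first term of $\sigma_\gamma$ contributes $Cn^{1/3}$.

For the second, let $d(a,b)$ be $L_{\gamma(a),\gamma(b)}(a,b)$ minus the weight of $\gamma$ during $[a,b]$. Extend $d$ to all real $a\le b$ by projecting both arguments onto $[0,n]$. It is non-negative, superadditive and at most $L_n(n)-B(\gamma)$. Hence
\[
f(m):=\frac1m\int_\bbR d(s,s+m)\,ds=\frac1m\int_0^m\sum_{l\in\bbZ}d(s+lm,s+(l+1)m)\,ds\le L_n(n)-B(\gamma).
\]
Also $\beta^\gamma_m(s)\le d(s-m,s+m)-d(s-m,s)-d(s,s+m)$ for all $s$. So $m^{-1}\int\beta_m^\gamma\le2f(2m)-2f(m)$, and the sum over $m$ is at most $\Delta(\gamma)$.

The third term telescopes in the direction parameter instead. Follow $\gamma$ forward and use Proposition \ref{prop:stat}(b). The function $U_\delta$ can increase only at jumps between lines. At each jump, the sum of these increases over $\delta\in\bbD$ is at most the increment of $u^1-u^{1+1/128}$, and so at most that of $u^1$. The function $U_{-\delta}$ can increase only along lines. On each segment of a line $j$, the sum over $\delta$ is at most the increment of $u^1-u^{1-1/128}$, and so, by \eqref{eq:semigroup}, at most that of $u^1-B_j$. Thus the positive variations of all the $U_{\pm\delta}$ along $\gamma$ add up to at most the first bracket in $\Delta(\gamma)$. By reflection, those of the $V_{\pm\delta}$ along the reversed path add up to at most the second.

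Let $K_\delta$ be the measure on $[0,n]$ that records these four positive variations for a given $\delta$. We have shown that $\sum_\delta K_\delta[0,n]\le\Delta(\gamma)$. Each number in \eqref{eq:four} is at most $K_\delta[s-m,s+m]$. The Hardy--Littlewood weak type inequality therefore gives $\delta^2|\Omega_\delta^\gamma|\le CK_\delta[0,n]$, and we sum over $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LT}]
Fix $s\in(0,n)$, $x\in\bbZ$ and $\zeta\in\{16^{-1},16^{-2},\dots\}$. We claim that, outside an event of probability at most $C_0\zeta^2$, every path with $\gamma(s)=x$ has $\sigma_\gamma(s)\ge\zeta^2$. If $s\wedge(n-s)<\zeta^{-3}$, the first term of $\sigma_\gamma$ suffices. Otherwise take $(\delta,m)$ from Proposition \ref{prop:rare}. By regularity, either $s\in\Omega^\gamma_\delta$ or $\beta^\gamma_m(s)>\zeta^2m$. The claim follows in both cases.

Consequently
\[
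\rho(s,x)\le C_0\zeta^2+\zeta^{-2}\sum_{i=1}^k\E\big[\sigma_{\gamma_i}(s);\ \gamma_i(s)=x\big].
\]
If $\rho(s,x)>0$, choose the largest $\zeta$ with $C_0\zeta^2\le\rho(s,x)/2$. Then $\zeta^2\ge\rho(s,x)/(512C_0)$, so
\[
\rho(s,x)^2\le C\sum_{i=1}^k\E\big[\sigma_{\gamma_i}(s);\ \gamma_i(s)=x\big].
\]
Sum over $x$, integrate over $s$ and apply Lemma \ref{lem:budget}. By Proposition \ref{prop:stat}(a), $\E\Delta(\gamma_i)=2(2n-1-\E B(\gamma_i))$. Therefore
\begin{equation}\label{eq:almost}
\|\rho\|^2\le C\sum_{i=1}^k\big(2n-\E B(\gamma_i)\big)+Ckn^{1/3}.
\end{equation}

To remove the last term, take $N$ independent copies of the environment together with the paths. Place the $l$th copy in $[(l-1)n,ln]\times\{(l-1)n+1,\dots,ln\}$, and fill the rest of the plane with independent Brownian increments. Concatenation gives $k$ random paths from $(0,1)$ to $(Nn,Nn)$. In \eqref{eq:almost} for these paths, $\|\rho\|^2$ and the sum are multiplied by $N$, but the last term only by $N^{1/3}$. Divide by $N$ and let $N\to\infty$.
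\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LT}]
Apply Theorem \ref{thm:LT} to a measurably chosen maximizing $k$-tuple. Since its paths occupy distinct lines,
\[
\E L_n^{(k)}(t;h)=\sum_{i=1}^k\E B(\gamma_i)+\langle h,\rho\rangle\le2k\sqrt{nt}-c\sqrt{n/t}\,\|\rho\|^2+\|h^+\|\,\|\rho\| .
\]
Now maximize over $\|\rho\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:cost} and Corollary \ref{cor:lyap}}

The drifts that match the lower bound are constant on a strip. To analyze them we need a weak form of the usual bound on transversal fluctuations.

\begin{lemma}\label{lem:strip}
There is an absolute constant $A$ such that for every integer $\ell\ge1$, a maximizing path $\pi$ for $L_\ell(\ell)$ satisfies $\bbP(|\pi(s)-s|\le A\ell^{2/3})\ge\frac12$ for all $s\in(0,\ell/2]$.
\end{lemma}

\begin{proof}
Take a rational $\delta\in[A_1\ell^{-1/3},2A_1\ell^{-1/3}]$, where $A_1$ is a large constant. If $\delta>1/16$, then $\ell$ is bounded and there is nothing to prove. Otherwise let $e$ and $y$ be the maximizers in \eqref{eq:semigroup} for $u^{1+\delta}(\ell,\ell)$ at times $0$ and $s$. By uniqueness, $e$ is also the maximizer at time $0$ for $u^{1+\delta}(s,y)$. By Lemma \ref{lem:exit} with $\kappa=\delta$, with probability at least $3/4$ we have $e\le1$ and $y\ge s-4\delta\ell$.

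On this event, suppose that $x:=\pi(s)<y$. Arguing as in \eqref{eq:compare} and then using the optimality of $\pi$, we get
\[
u^{1+\delta}(s,y)-u^{1+\delta}(s,x)\le L_{1,y}(0,s)-L_{1,x}(0,s)\le L_{x,\ell}(s,\ell)-L_{y,\ell}(s,\ell).
\]
This contradicts the uniqueness of $y$, so $\pi(s)\ge s-4\delta\ell$. With $1-\delta$ in place of $1+\delta$, we have $e\ge1$ and $y\le s+4\delta\ell$ with probability at least $3/4$, and the same inequalities rule out $\pi(s)>y$.
\end{proof}

By Cauchy--Schwarz, the occupation density of $\pi$ has $\|\rho\|^2\ge c\ell^{1/3}$. Theorem \ref{thm:LT} thus gives the right half of the known estimate
\begin{equation}\label{eq:mean}
2\ell-C_1\ell^{1/3}\le\E L_\ell(\ell)\le2\ell-c_1\ell^{1/3}.
\end{equation}
The left half follows by integrating the bound $\bbP(L_\ell(\ell)\le2\ell(1-\varepsilon))\le Ce^{-c\ell^2\varepsilon^3}$, $0<\varepsilon\le1$, of Ledoux and Rider \cite[Theorem 1]{LR}. The negative part of $L_\ell(\ell)$ is handled by $L_\ell(\ell)\ge B_1(\ell)$ and Cauchy--Schwarz.

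\begin{proof}[Proof of Theorem \ref{thm:cost}]
Suppose that $\E L_n(n;h)\ge2n(1+r)$. By convexity, $L_n(n;h)\le\frac12L_n(n)+\frac12L_n(n;2h)$. So \eqref{eq:mean} and Corollary \ref{cor:LT} give
\[
2nr+\tfrac12c_1n^{1/3}\le C\|h\|^2 .
\]
Also $L_n(n;h)\le L_n(n)+\sqrt n\,\|h\|$, so $\|h\|^2\ge4nr^2$. This proves the lower bound.

For the upper bound, put $\bar r=r+n^{-2/3}$. If $\bar r>1$, let $h=2(1+r)$ on the first line and $h=0$ elsewhere. The path that stays on that line until time $n$ shows that $I_n(r)\le2n(1+r)^2\le Cn(\bar r+r^2)$.

If $\bar r\le1$, let $\ell=\lfloor\bar r^{-3/2}\rfloor\in[1,n]$ and write $n$ as a sum of integers in $[\ell,2\ell]$. Concatenate the maximizing paths of the corresponding diagonal blocks, in the environment without drift. By \eqref{eq:mean}, the resulting path satisfies $\E B(\gamma)\ge2n-C_1n\ell^{-2/3}$. By Lemma \ref{lem:strip}, it spends an expected time of at least $n/4$ in the strip $\{(s,j):|j-s|\le2A\ell^{2/3}\}$. Let $h$ equal
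\[
\varepsilon:=4(2r+C_1\ell^{-2/3})\le C\bar r
\]
on this strip and $0$ elsewhere. Then $\E L_n(n;h)\ge2n(1+r)$, and
\[
\|h\|^2\le\varepsilon^2n(4A\ell^{2/3}+1)\le Cn\bar r=C(n^{1/3}+nr).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sharp}
For every integer $\ell\in[1,n]$, the concatenated path above has $2n-\E B(\gamma)\le Cn\ell^{-2/3}$ and $\|\rho\|^2\ge cn\ell^{-2/3}$. So for $k=1$, the two sides of Theorem \ref{thm:LT} are comparable on examples whose values cover all orders from $n^{1/3}$ to $n$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:lyap}]
Placing drifts in consecutive diagonal blocks shows that the supremum is superadditive in $n$. It is convex in $\lambda$, and it is at most $n(2\lambda+\lambda^2/2)$ because $\E L_n(n;h)\le2n+\sqrt n\,\|h\|$. So $\Lambda_{MF}$ exists and is finite and convex. Taking $h=0$ gives $\Lambda_{MF}(\lambda)\ge2\lambda$, and taking $h=\lambda$ on the first line gives $\Lambda_{MF}(\lambda)\ge\lambda^2/2$. By Corollary \ref{cor:LT}, with its constant $C$, we have $\Lambda_{MF}(\lambda)\le2\lambda$ for $\lambda\le1/(2C)$. The zero set of the non-negative convex function $\Lambda_{MF}(\lambda)-2\lambda$ is therefore an interval $[0,\lambda_c]$ with $0<\lambda_c\le4$.
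\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHT} D. Ahlberg, M. Hillairet and E. Toropova, \emph{Noise sensitivity in last-passage percolation}, arXiv:2601.05361.

\bibitem{BBS} M. Bal\'azs, O. Busani and T. Sepp\"al\"ainen, \emph{Non-existence of bi-infinite geodesics in the exponential corner growth model}, Forum Math. Sigma \textbf{8} (2020).

\bibitem{Bar} Yu. Baryshnikov, \emph{GUEs and queues}, Probab. Theory Related Fields \textbf{119} (2001).

\bibitem{BGHH} R. Basu, S. Ganguly, A. Hammond and M. Hegde, \emph{Interlacing and scaling exponents for the geodesic watermelon in last passage percolation}, Comm. Math. Phys. \textbf{393} (2022).

\bibitem{BHS} R. Basu, C. Hoffman and A. Sly, \emph{Nonexistence of bigeodesics in planar exponential last passage percolation}, Comm. Math. Phys. \textbf{389} (2022).

\bibitem{BSS} R. Basu, V. Sidoravicius and A. Sly, \emph{Last passage percolation with a defect line and the solution of the slow bond problem}, arXiv:1408.3464.

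\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, \emph{Aging of spherical spin glasses}, Probab. Theory Related Fields \textbf{120} (2001).

\bibitem{CD} S. Chatterjee and A. Dembo, \emph{Nonlinear large deviations}, Adv. Math. \textbf{299} (2016).

\bibitem{DJP} P. Dey, M. Joseph and R. Peled, \emph{Longest increasing path within the critical strip}, arXiv:1808.08407.

\bibitem{Eld} R. Eldan, \emph{Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations}, Geom. Funct. Anal. \textbf{28} (2018).

\bibitem{EJS} E. Emrah, C. Janjigian and T. Sepp\"al\"ainen, \emph{Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique}, Probab. Math. Phys. \textbf{4} (2023).

\bibitem{FS} W.-T. Fan and T. Sepp\"al\"ainen, \emph{Joint distribution of Busemann functions in the exactly solvable corner growth model}, Probab. Math. Phys. \textbf{1} (2020); arXiv:1808.09069.

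\bibitem{GH} S. Ganguly and A. Hammond, \emph{The geometry of near ground states in Gaussian polymer models}, Electron. J. Probab. \textbf{28} (2023).

\bibitem{GW} P. W. Glynn and W. Whitt, \emph{Departures from many queues in series}, Ann. Appl. Probab. \textbf{1} (1991).

\bibitem{GTW} J. Gravner, C. A. Tracy and H. Widom, \emph{Limit theorems for height fluctuations in a class of discrete space and time growth models}, J. Stat. Phys. \textbf{102} (2001).

\bibitem{Jan} C. Janjigian, \emph{Upper tail large deviations in Brownian directed percolation}, Electron. Commun. Probab. \textbf{24} (2019); arXiv:1811.01894.

\bibitem{Jon} P. W. Jones, \emph{Rectifiable sets and the traveling salesman problem}, Invent. Math. \textbf{102} (1990).

\bibitem{Led} M. Ledoux, \emph{Deviation inequalities on largest eigenvalues}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. \textbf{1910}, Springer, 2007.

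\bibitem{LR} M. Ledoux and B. Rider, \emph{Small deviations for beta ensembles}, Electron. J. Probab. \textbf{15} (2010).

\bibitem{LT} E. H. Lieb and W. E. Thirring, \emph{Bound for the kinetic energy of fermions which proves the stability of matter}, Phys. Rev. Lett. \textbf{35} (1975).

\bibitem{OY} N. O'Connell and M. Yor, \emph{Brownian analogues of Burke's theorem}, Stochastic Process. Appl. \textbf{96} (2001).

\bibitem{Rai} E. M. Rains, \emph{A mean identity for longest increasing subsequence problems}, arXiv:math/0004082.

\bibitem{SSZ} S. Sarkar, A. Sly and L. Zhang, \emph{Infinite order phase transition in the slow bond TASEP}, arXiv:2109.04563.

\bibitem{Shen} X. Shen, \emph{Independence property of the Busemann function in exactly solvable KPZ models}, arXiv:2308.11347.

\end{thebibliography}

\end{document}
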